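\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{myrem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newenvironment{sketch}{\begin{proof}[Proof Sketch]}{\end{proof}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\tilO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pab}{\Phi_{\mathrm{ab}}}
\newcommand{\Pgr}{\Phi_{\mathrm{gr}}}

\title{Minimax Regret of Globally Nonstationary Bandits\\ under a Logarithmic Stationary Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandits with global changes, in which no arm moves more than $C$ times as much as any other. Komiyama, Fouch\'e and Honda showed that such changes can be tracked without giving up logarithmic regret in stationary environments. Their algorithm is tuned to the changes, needs abrupt changes to be detectable, and pays a factor $C$ in the leading term. We give a single algorithm that knows only $K$ and the horizon $T$ and has logarithmic stationary regret. Under $M$ global changes of arbitrary sizes and spacings, its regret is $\tilO(\sqrt{KMT}+C(M^{1/4}\sqrt T+M))$. Under global drift of speed $b$, its regret is $\tilO(\sqrt{KT}+(Kb)^{1/3}T+\min\{bT^2,\,C^{4/5}b^{1/5}T^{4/5}+CbT\})$. The changes need to be global only until the first clearly visible one. On this class of environments we prove that both bounds are optimal in all parameters, up to logarithmic factors, among algorithms with polylogarithmic stationary regret.
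\end{abstract}

\section{Introduction}

\subsection{Motivations}

In the multi-armed bandit (MAB) problem, a learner repeatedly selects one of $K$ arms and sees the reward of that arm alone. With fixed reward distributions, the optimal regret over $T$ rounds is logarithmic \citep{lai}. If the means change $M$ times, the optimal regret is of order $\sqrt{KMT}$ up to logarithmic factors \citep{auer19}. A user rarely knows which case applies and would like both guarantees from one algorithm. In general this is impossible, because an arm that is seldom drawn can improve unnoticed \citep{garivier}.

\citet{kfh} observed that this obstruction disappears when changes are \emph{global}. If all arms move together, then the arms that the learner draws anyway reveal the changes of the others.

\begin{example}[A common factor]\label{ex:factor}
Suppose that arm $i$ has mean $\alpha_i+\beta_i z_t$ at round $t$, where $z_t$ is an unobserved factor such as demand. Then no arm moves more than $C=\max_i|\beta_i|/\min_i|\beta_i|$ times as much as any other. One insensitive arm is enough to make $C$ large.
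\end{example}

The ratio $C$ interpolates between perfectly coordinated changes and the unrestricted problem, where the two guarantees are incompatible. We determine how the regret must depend on it.

\subsection{Challenges under global changes}

The ADR-bandit algorithm of \citet{kfh} leaves three issues. First, it has a monitoring parameter that must be matched to the sizes and spacings of the abrupt changes, or to the speed $b$ of the drift. Second, every abrupt change must be detectable. Third, its analysis multiplies the leading term by $C$, and in the gradual case it gives $\sqrt K$ where the unrestricted rate has $K^{1/3}$.

The dependence on $C$ is the most delicate issue. Suppose that the best arm moves up and down $M$ times by about $\sqrt{M/T}$. A detector that compares two windows overlooks each of these changes. Meanwhile another arm can move by $C\sqrt{M/T}$, which suggests that regret $C\sqrt{MT}$ is unavoidable. We show that it can be avoided. Changes that are individually invisible can be detected collectively, and the correct term is $CM^{1/4}\sqrt T$ for $M\le T^{2/3}$. Table~\ref{tbl} summarizes the bounds.

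\begin{table}[t]
\centering\small
\caption{Regret under global changes. The last two columns omit logarithmic factors, and the last column omits the additive $\sqrt{KT}$ and the cap $bT^2$. For ADR-bandit, the dependence on $C$ is read from the proofs. META is the algorithm of \citet{suk} and needs no global assumption.}
\label{tbl}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|lll}
 & Stationary & Abrupt & Gradual\\\hline
META & $\tilO(\sqrt{KT})$ & $\sqrt{KMT}$ & $(Kb)^{1/3}T$\\
ADR-bandit & $O(\sum_i\log T/\Delta_i)$ & $C\sqrt{KMT}$ & $(\sqrt K+CK^{1/3})b^{1/3}T$\\
 & & (tuned, detectable changes) & (tuned)\\
This paper & $O(\sum_i\log T/\Delta_i)$ & $\sqrt{KMT}$ & $(Kb)^{1/3}T$\\
 & & $\ +\,C(M^{1/4}\sqrt T+M)$ & $\ +\,C^{4/5}b^{1/5}T^{4/5}+CbT$
\end{tabular}
\end{table}

\subsection{Contributions}

We first analyze a quadratic test on a single stream and bound the total drift that can escape it (Section~\ref{sec:test}). After describing the bandit problem (Section~\ref{sec:mab}), we introduce the quadratic-test bandit (QT-bandit) and prove three results (Section~\ref{sec:main}).

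Theorem~\ref{thm:main} is the main result. It gives the last row of Table~\ref{tbl} without tuning, under an assumption that is implied by each of the two sets of assumptions of \citet{kfh}. Theorem~\ref{thm:lower} gives matching lower bounds for every algorithm with polylogarithmic stationary regret. Theorem~\ref{thm:reset} shows that, when all changes are global, a few resets extend polylogarithmic regret to environments with a few changes, whatever their spacing.

\section{Related Work}

\subsection{Change detection}

ADWIN \citep{bifet} reports a change when two windows have significantly different averages. We keep a comparison of this kind and add a statistic from nonparametric goodness-of-fit testing. Quadratic statistics, the detection rates behind our exponents $1/4$ and $1/5$, and lower bounds based on randomly signed bumps are classical in that field \citep{ingster}. Testing at many scales to achieve adaptivity appears in \citet{spokoiny} and \citet{guerre}. Removing the unknown noise level with successive differences follows \citet{rice} and \citet{dette}. We prove the finite-sample version that we need, for bounded noise and irregularly spaced jumps.

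\subsection{Nonstationary bandits}

\textit{Unrestricted changes:} \citet{garivier} and \citet{besbes} obtained near-optimal regret when the amount of change is known. This knowledge was removed by \citet{auer19}, \citet{chen} and \citet{wei}, and the measure of change was refined by \citet{suk} and \citet{abbasi}. These algorithms keep exploring inferior arms and cannot have logarithmic stationary regret; see \citet{garivier} and \citet[Chapter 31]{lattimore}. \citet{zhang} recently characterized this trade-off on a deterministic family with one hidden improvement. In these lower bounds the initially best arm stays unchanged, which a global change forbids.

\textit{Global changes:} \citet{mukherjee} proved gap-dependent and gap-free bounds for simultaneous abrupt changes under separation assumptions. The closest work is \citet{kfh}. We take from it the definition of global changes and the idea of monitoring arms whose doubling periods overlap.

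\textit{Stochastic and adversarial rewards:} Running an efficient policy until a consistency test fails and then switching to a robust policy is the scheme of \citet{bubeck}. We use this scheme with two existing components: Tsallis-INF \citep{zimmert} before the switch and META \citep{suk} after it. What is new is the tight analysis of the regret accumulated before the switch.

\section{Analysis of the Quadratic Test}\label{sec:test}

Throughout, $T\ge3$ and $L=5\log T$. The symbols $O$ and $\Omega$ hide universal constants, and $\tilO$ also hides a universal power of $\log T$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. A \emph{window} is a set of consecutive integers.

\subsection{Data streams}

A stream is a vector $y\in[0,1]^n$ of independent observations, where $2\le n\le T$. Its mean vector is $m$, and the averages of the entries of $y$ and $m$ are $\bar y$ and $\bar m$. For $x\in\mathbb R^n$ and $h\in[n]$, with indices taken modulo $n$, let
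\[
(P_hx)_k=\frac1h\sum_{r=k}^{k+h-1}x_r,\qquad(\nabla x)_k=x_{k+1}-x_k,\qquad q_h(x)=|P_hx|^2-\frac{|\nabla x|^2}{2h}.
\]
The second term of $q_h$ cancels the diagonal of the first. Hence the expectation of $q_h(y-\bar m\one)$ does not involve the noise variances.

\subsection{The test}

\begin{mydef}[Quadratic test]\label{def:test}
The test rejects $y$ if either of the following holds.
\begin{itemize}
\item[(T1)] $q_h(y-\bar y\one)>2L\sqrt{n/h}$ for some $h\in[n]$.
\item[(T2)] The averages of $y$ over two disjoint windows of a common length $w$ differ by more than $\sqrt{L/w}$.
\end{itemize}
\end{mydef}

The next definition describes the mean vectors that may pass the test.

\begin{mydef}[Flatness]
Let $a=m-\bar m\one$ and $v=\sum_{r<n}(m_{r+1}-m_r)^2$. The vector $m$ is \emph{flat} if both of the following hold.
\begin{itemize}
\item[(F1)] $|P_ha|^2\le 2v/h+14L\sqrt{n/h}$ for all $h\in[n]$.
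\item[(F2)] The averages of $m$ over any two disjoint windows of a common length $w$ differ by less than $\sqrt{3L/w}$.
\end{itemize}
\end{mydef}

\begin{lem}[Errors of the test]\label{lem:test}
If $m$ is constant, the test rejects with probability $O(T^{-2})$. If $m$ is not flat, it rejects with probability $1-O(T^{-2})$.
\end{lem}

\subsection{Flat streams with abrupt or gradual changes}

The global assumption compares pairs of rounds. We therefore measure the deviation of a flat stream from one of its own entries. Let $r_0$ minimize $|a_r|$.

\begin{lem}[Abrupt changes]\label{lem:abrupt}
Let $m$ be flat, with $m_r\ne m_{r+1}$ for at most $M$ indices $r<n$. Then
\[
\sum_r|m_r-m_{r_0}|=\tilO\big((M+1)^{1/4}\sqrt n+M\big).
\]
Moreover, $\sum_r(m_r-m_{r_1})^2\le3LM$ for some index $r_1$.
\end{lem}

\begin{lem}[Gradual changes]\label{lem:gradual}
Let $m$ be flat, with $|m_{r+1}-m_r|\le\beta$ for $r<n$. For each positive integer $h\le n/2$ there is a map $\pi:[n]\to[n]$ with $|\pi(r)-r|<h$ and
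\[
\sum_r|m_{\pi(r)}-m_{r_0}|=O\big(\beta n+\sqrt L\,n^{3/4}h^{-1/4}\big).
\]
\end{lem}

The usual approximation error $\beta hn$ does not appear in Lemma~\ref{lem:gradual}. We will pay for it when moving from $r$ to $\pi(r)$, a step that costs no factor $C$. This is the source of the exponent in $C^{4/5}$. The three lemmas are proved in Appendix~\ref{app:test}.

\section{Multi-armed Bandits}\label{sec:mab}

There are $K$ arms, with $2\le K\le T$. The reward vectors $(x_{i,t})_{i\in[K]}\in[0,1]^K$ are independent across rounds, and their laws are fixed in advance. Their means are $\mu_t=(\mu_{i,t})_{i\in[K]}$. The learner draws $I(t)$ and observes $x_{I(t),t}$. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\reg(t),\qquad\reg(t)=\max_i\mu_{i,t}-\mu_{I(t),t}.
\]
A \emph{changepoint} is a round $t$ with $\mu_t\ne\mu_{t+1}$. The environment has \emph{speed} $b\in(0,1]$ if $\|\mu_{t+1}-\mu_t\|\le b$ for all $t$. It is \emph{stationary} if it has no changepoint. In that case $i^*$ denotes a best arm and $\Delta_i$ the gap of arm $i$.

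We use two published guarantees.

\begin{prop}[\citealp{zimmert}, Theorem 1]\label{prop:tsallis}
Let $J_1,J_2,\dots$ be the arms drawn by Tsallis-INF with importance-weighted estimators. For every $N\ge1$, the quantity $\bar R_N=\max_i\Ex\sum_{n\le N}(\mu_{i,n}-\mu_{J_n,n})$ is at most $4\sqrt{KN}+1$. Suppose in addition that $f:[K]\to[0,1]$ has a unique zero $i^*$ and that $\bar R_N\ge\Ex\sum_{n\le N}f(J_n)-B$ for some $B\ge0$. Then
\[
\bar R_N=O\Big(\sum_{i\ne i^*}\frac{\log(eN)}{f(i)}+B\Big).
\]
\end{prop}

\begin{prop}[\citealp{suk}, Corollaries 1 and 2]\label{prop:meta}
The algorithm META needs only $K$ and $T$. With at most $M$ changepoints and $V=\sum_t\|\mu_{t+1}-\mu_t\|$, its expected regret is
\[
\tilO\Big(\min\big\{\sqrt{K(M+1)T},\ \sqrt{KT}+(KV)^{1/3}T^{2/3}\big\}\Big).
\]
\end{prop}

\section{Analysis of MAB under Global Changes}\label{sec:main}

\subsection{The quadratic-test bandit algorithm}

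Algorithm~\ref{alg} proceeds in \emph{runs}. Rounds are counted from the start of the current run, and \emph{frame} $n$ consists of rounds $3n-2$, $3n-1$ and $3n$. The first round of a frame belongs to Tsallis-INF, which sees only its own rewards. The other two belong to \emph{monitors}. Monitor $l\ge0$ is active in frames $2^l\le n<2^{l+2}$. It owns round $3n-1$ if $l$ is even and round $3n$ if $l$ is odd. Only round $3$ has no owner.

The reset budget $R$ is zero in the main theorem, so that the first alarm starts META.

\begin{algorithm}[t]
\caption{QT-bandit}\label{alg}
\begin{algorithmic}[1]
\Require Number of arms $K$, horizon $T$, reset budget $R\ge0$. Stop after $T$ rounds in total.
\State Start a run with a fresh copy of Tsallis-INF and no stored rewards.\label{line:start}
\For{frames $n=1,2,\dots$}
\State In round $3n-2$, draw the arm $J_n$ chosen by Tsallis-INF and update it.
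\If{$n=2^l$ for an integer $l\ge0$}
\State Set $i^{(l)}=J_U$, where $U$ is uniform on the integers in $(2^{l-1},2^l]$.
\EndIf
\For{$t=3n-1,\,3n$}
\State If $t=3$, draw $J_1$ and go to the next frame.
\State Draw $i^{(l)}$, where $l$ is the monitor that owns round $t$.
\If{monitor $l$ has at least two rewards and the quadratic test rejects them}
\State Raise an alarm and end the run.
\State If at most $R$ alarms have been raised, go to Line~\ref{line:start}.
\State Otherwise, run META on all remaining rounds.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Global changes}

\begin{mydef}[Global changes]
Let $C\ge1$. An environment is \emph{$C$-global up to round $T_0$} if
\begin{equation}\label{eq:global}
\|\mu_t-\mu_s\|\le C\,|\mu_{i,t}-\mu_{i,s}|\qquad\text{for all }i\in[K]\text{ and }s,t\le T_0.
\end{equation}
It is \emph{$C$-global} if this holds with $T_0=T$.
\end{mydef}

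\begin{mydef}[Initially global changes]
A change is \emph{visible at round $T_0$} if there are two disjoint windows in $(T_0/2,T_0]$, of $3w$ rounds each for some integer $w\ge1$, with the following property. For every arm, all of its means on one of the windows exceed all of its means on the other by at least $\sqrt{3L/w}$. The direction may depend on the arm.

An environment is \emph{initially $C$-global} if it is $C$-global up to some round $T_0$, where either $T_0=T$ or a change is visible at $T_0$.
\end{mydef}

\begin{myrem}[Relation to the earlier assumptions]\label{rem:relation}
The gradual theorem of \citet{kfh} assumes that the environment is $C$-global. Their abrupt theorem assumes that the jumps of the arms at each changepoint are within a factor $C$ of one another. It also assumes that both adjacent segments have length at least $72K\log T/\epsilon^2$, where $\epsilon$ is the smallest jump.

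Apply these conditions only to the first changepoint $T_1$. Let $w=\lceil3L/\epsilon^2\rceil\le16\log T/\epsilon^2$, so that both segments have length at least $9w$. The windows $(T_1-3w,T_1]$ and $(T_1,T_1+3w]$ then show that a change is visible at $T_0=T_1+3w$. Thus both of their settings are initially $C$-global.
\end{myrem}

\subsection{Properties of Algorithm~\ref{alg}}

The \emph{extension} of a run is the process obtained by ignoring its alarms. Since $\reg(t)\ge0$, the regret of a run up to any round is at most that of its extension.

\begin{lem}[Cost of monitoring]\label{lem:monitor}
For all $f:[K]\to[0,\infty)$ and $N\ge0$, the extension of a run satisfies
\[
\Ex\sum_{t\le3N}f(I(t))\le8\,\Ex\sum_{n\le N}f(J_n).
\]
\end{lem}
\begin{proof}
A monitor with $2^l\le N$ makes at most $3\cdot2^l$ draws. Its index $U$ is uniform on at least $2^{l-1}$ integers, so it contributes at most $6\,\Ex\sum_{2^{l-1}<n\le2^l}f(J_n)$. These ranges of $n$ are disjoint. Tsallis-INF and round $3$ each contribute at most $\Ex\sum_{n\le N}f(J_n)$.
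\end{proof}

Each monitor samples one arm in a third of the rounds, whatever $K$ is. For this reason $K$ does not appear in the next lemma.

\begin{lem}[Drift before an alarm]\label{lem:drift}
For every initially $C$-global environment there is a deterministic $N\ge0$, with $3N\le T_0$, such that the first run ends by round $3N+3$ with probability $1-O(T^{-2})$. Moreover, the quantities
\[
D_p=\min_{\nu\in[0,1]^K}\sum_{t\le3N}\|\mu_t-\nu\|^p\qquad(p=1,2)
\]
satisfy the following.
\begin{itemize}
\item[(a)] If there are at most $M$ changepoints before $T_0$, then $D_1=\tilO\big(C((M+1)^{1/4}\sqrt T+M)\big)$ and $D_2=O(C^2M\log^2T)$.
\item[(b)] If the speed is $b$, then $D_1=\tilO\big(\min\{bT^2,\ C^{4/5}b^{1/5}T^{4/5}+CbT\}\big)$.
\end{itemize}
In a $C$-global environment the same holds for every later run, conditionally on the history before it.
\end{lem}

The proof is in Appendix~\ref{app:drift}.

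\subsection{Regret bounds of QT-bandit}

Define
\begin{align*}
\Pab&=\sqrt{KMT}+C\big(M^{1/4}\sqrt T+M\big),\\
\Pgr&=\sqrt{KT}+(Kb)^{1/3}T+\min\big\{bT^2,\ C^{4/5}b^{1/5}T^{4/5}+CbT\big\}.
\end{align*}

\begin{thm}[Regret of QT-bandit]\label{thm:main}
Algorithm~\ref{alg} with $R=0$ has the following guarantees simultaneously, for all $C\ge1$, $M\ge1$ and $b\in(0,1]$.
\begin{itemize}
\item[(a)] In a stationary environment with a unique best arm, $\Ex[\Reg(T)]=O\big(\sum_{i\ne i^*}\log T/\Delta_i\big)$.
\item[(b)] In an initially $C$-global environment with at most $M$ changepoints, $\Ex[\Reg(T)]=\tilO(\Pab)$.
\item[(c)] In an initially $C$-global environment with speed $b$, $\Ex[\Reg(T)]=\tilO(\Pgr)$.
\end{itemize}
\end{thm}
\begin{sketch}
In a stationary environment an alarm is unlikely, and monitoring costs a constant factor. In general, the means before the alarm are within total distance $D_1$ of one fixed vector. Competing with the best arm of that vector costs $O(\sqrt{KT}+D_1)$, and META handles the remaining rounds. See Appendix~\ref{app:main} for the formal proof.
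\end{sketch}

\begin{myrem}
For $M\le T^{2/3}$, part (b) gives the unrestricted rate $\tilO(\sqrt{KMT})$ whenever $C\le\sqrt K M^{1/4}$. Only the changepoints before $T_0$ enter the term containing $C$. By Remark~\ref{rem:relation}, the bound under the abrupt assumptions of \citet{kfh} is therefore $\tilO(\sqrt{KMT}+C\sqrt T)$. For $b=T^{-d}$ with $0<d\le3/2$ and constant $C$, part (c) improves their $\tilO(\sqrt K\,T^{1-d/3})$ to $\tilO(K^{1/3}T^{1-d/3})$.
\end{myrem}

With $R=0$, one detected change starts the forced exploration of META. When all changes are global, this can be postponed.

\begin{thm}[Regret with resets]\label{thm:reset}
Let $R\ge0$ and let the environment be $C$-global. Then Theorem~\ref{thm:main}(a) holds unchanged, and parts (b) and (c) hold with an additional factor $R+1$. Suppose further that there are $M\le R$ changepoints, and that in every round the best arm leads all others by at least $\Delta>0$. Then
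\[
\Ex[\Reg(T)]=O\Big(\frac{(M+1)(K\log T+C^2M\log^2T)}{\Delta}\Big).
\]
\end{thm}

The choice $R=\lceil\log T\rceil$ thus keeps the bounds $\tilO(\Pab)$ and $\tilO(\Pgr)$. It also gives regret $\tilO((K+C^2)/\Delta)$ under up to $\log T$ changes of arbitrary sizes and spacings. The proof is in Appendix~\ref{app:reset}.

\subsection{Optimality of the regret bounds}

An algorithm is \emph{$A$-efficient} if $\Ex[\Reg(T)]\le A\sum_{i\ne i^*}1/\Delta_i$ in every stationary Bernoulli environment with a unique best arm. QT-bandit is $O(\log T)$-efficient.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $A\ge\log T$, $C\ge1$, $2\le M\le T$ and $b\in(0,1]$. Consider any $A$-efficient algorithm, which may know $C$, $M$ and $b$.
\begin{itemize}
\item[(a)] In some initially $C$-global Bernoulli environment with at most $M$ changepoints,
\[\Ex[\Reg(T)]=\Omega\big(A^{-2}\min\{T,\Pab\}\big).\]
\item[(b)] In some initially $C$-global Bernoulli environment with speed $b$,
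\[\Ex[\Reg(T)]=\Omega\big(A^{-2}\min\{T,\Pgr\}\big).\]
\end{itemize}
If $K$ is replaced by $2$ in the expressions $\Pab$ and $\Pgr$, then the $K$-armed environments can be taken to be $C$-global.
\end{thm}
\begin{sketch}
An efficient algorithm neglects some slightly inferior arm on a long window. We move the other arms there along a random pattern that is statistically close to no change at all. The neglected arm may then move $C$ times as far and become the best. Four patterns give the four terms that involve $C$. See Appendix~\ref{app:lower} for the formal proof.
\end{sketch}

META attains the terms without $C$ in every environment. The terms with $C$ are therefore the price of polylogarithmic stationary regret.

\section{Conclusions}

We have determined, up to logarithmic factors, the minimax regret under initially global abrupt and gradual changes among algorithms with polylogarithmic stationary regret. One algorithm attains both rates without knowing $C$, $M$ or $b$.

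On the smaller class of $C$-global environments, the terms involving $C$ remain necessary, and the whole bound is tight for fixed $K$. Our lower bound does not show that the factors of $K$ in $\sqrt{KMT}$ and $(Kb)^{1/3}T$ are needed on that class. We have not optimized logarithmic factors or running time, and we report no experiments.

\appendix

\section{Proofs for the Quadratic Test}\label{app:test}

We use the Azuma--Hoeffding inequality in the following form. If martingale differences $X_r$ lie in predictable intervals of lengths at most $c_r$, then for $x>0$,
\begin{equation}\label{eq:azuma}
\Pr\Big[\Big|\sum_rX_r\Big|>\sqrt{\tfrac x2\textstyle\sum_rc_r^2}\Big]\le2e^{-x}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:test}}

Fix $h$ and let $S$ be the cyclic shift. Then $q_h(x)=x^\top Gx$, where
\[
G=P_h^\top P_h-\frac{\nabla^\top\nabla}{2h}=P_h^\top P_h-\frac Ih+\frac{S+S^\top}{2h}.
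\]
The matrix $P_h^\top P_h$ has diagonal $1/h$, entries in $[0,1/h]$, and row sums $1$. So $G$ is symmetric, with zero diagonal, entries in $[0,2/h]$, and row sums $1$. In particular $\sum_sG_{rs}^2\le2/h$, and $G\one=\one$ gives
\begin{equation}\label{eq:center}
q_h(y-\bar y\one)=q_h(y-\bar m\one)-n(\bar y-\bar m)^2.
\end{equation}

Let $\xi=y-m$ and $g_r=\sum_{s<r}G_{rs}\xi_s$, so that $q_h(\xi)=2\sum_r\xi_rg_r$. By \eqref{eq:azuma}, all $|g_r|$ are at most $\sqrt{L/h}$, except with probability $2ne^{-L}$. Apply \eqref{eq:azuma} again to the martingale differences $\xi_rg_r\one[|g_r|\le\sqrt{L/h}]$. Except with probability $(2n+2)e^{-L}$, we obtain
\begin{equation}\label{eq:noise}
|q_h(\xi)|\le2L\sqrt{n/h}.
\end{equation}

\emph{Constant means.} Here $y-\bar m\one=\xi$, so \eqref{eq:center} and \eqref{eq:noise} exclude (T1) at scale $h$. Each of the at most $n^3$ comparisons in (T2) rejects with probability at most $2e^{-L}$. Since $e^{-L}=T^{-5}$, a union bound proves the first claim.

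\emph{Failure of} (F2). The corresponding comparison in (T2) rejects unless its noise is at least $(\sqrt3-1)\sqrt{L/w}$ in absolute value. This has probability at most $2\exp(-(\sqrt3-1)^2L)\le2T^{-2}$.

\emph{Failure of} (F1) \emph{at scale $h$.} Except with probability $O(T^{-4})$, we have \eqref{eq:noise}, $n(\bar y-\bar m)^2\le L/2$, and $|\langle Ga,\xi\rangle|\le|Ga|\sqrt{L/2}$. The operator norms of $P_h$ and $\nabla$ are at most $1$ and $2$, so $|Ga|\le|P_ha|+|\nabla a|/h$. Using $\sqrt{2L}\,x\le x^2/2+L$ twice,
\[
2|\langle Ga,\xi\rangle|\le\frac{|P_ha|^2}2+\frac{|\nabla a|^2}{2h}+2L.
\]
Expand $q_h(a+\xi)$ in \eqref{eq:center} and use $|\nabla a|^2\le v+1$. This gives
\begin{align*}
q_h(y-\bar y\one)&\ge\frac{|P_ha|^2}2-\frac{v+1}h-\frac{5L}2-2L\sqrt{n/h}\\
&>5L\sqrt{n/h}-1-\frac{5L}2\ \ge\ 2L\sqrt{n/h},
\end{align*}
where the last step uses $h\le n$ and $L\ge2$. Hence (T1) holds.\qed

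\subsection{Proof of Lemma~\ref{lem:abrupt}}

Split $[n]$ into at most $M+1$ maximal windows on which $m$ is constant. Let $\ell(r)$ be the number of indices from $r$ to the end of its window, including $r$. For $h=1,2,4,\dots$ with $h\le n$, put $E_h=\{r:h\le\ell(r)<2h\}$. These $O(\log T)$ sets partition $[n]$.

On $E_h$ we have $(P_ha)_r=a_r$. The size of $E_h$ is at most $h(M+1)$ and at most $n$, hence also at most $\sqrt{nh(M+1)}$. By the Cauchy--Schwarz inequality, (F1), and $v\le M$,
\[
\sum_{r\in E_h}|a_r|\le\sqrt{|E_h|}\Big(\sqrt{2M/h}+\sqrt{14L}\,(n/h)^{1/4}\Big)\le\sqrt2(M+1)+\sqrt{14Ln}\,(M+1)^{1/4}.
\]
Sum over $h$ and use $|m_r-m_{r_0}|\le2|a_r|$ to obtain the first claim.

For the second claim, take $r_1$ in a longest window. Compare any other window, of length $w$, with $w$ consecutive indices of the longest one. By (F2), it contributes less than $3L$ to $\sum_r(m_r-m_{r_1})^2$.\qed

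\subsection{Proof of Lemma~\ref{lem:gradual}}

Let $k(r)=r$ if $r\le n-h+1$, and let $k(r)=r-h+1$ otherwise. The window of length $h$ starting at $k(r)$ lies in $[n]$ and contains $r$. Each value of $k$ is used at most twice.

If $a$ changes sign on this window, some entry has absolute value at most $\beta$. Otherwise, some entry has absolute value at most $|(P_ha)_{k(r)}|$. Let $\pi(r)$ be the index of such an entry. Then
\[
\sum_r|m_{\pi(r)}-m_{r_0}|\le2\sum_r|a_{\pi(r)}|\le2\beta n+4\sqrt n\,|P_ha|.
\]
The claim follows from (F1) and $v\le\beta^2n$.\qed

\section{Proofs of the Regret Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\emph{Step 1: a deterministic deadline.} Let $S_l(t)$ be the set of rounds up to $t$ that monitor $l$ owns. Call a round $t$ \emph{critical} if, for some $l$ with $|S_l(t)|\ge2$, the vector $(\mu_{i,s})_{s\in S_l(t)}$ is not flat for any arm $i$. Let $t^*$ be the first critical round, or $T$ if there is none. Put $N=\lfloor(t^*-1)/3\rfloor$, so that $3N<t^*\le3N+3$.

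In the extension of the run, $i^{(l)}$ is determined by the rewards of Tsallis-INF and by internal randomness. It is therefore independent of the reward vectors in the rounds that the monitors own. Conditioning on $i^{(l)}$ and applying Lemma~\ref{lem:test}, we see that the run ends by $t^*$ with probability $1-O(T^{-2})$.

We claim that $t^*\le T_0$. If $T_0<T$, a change is visible at $T_0$. Let $n_1$ and $n_2$ be the first and last frames that meet $(T_0/2,T_0]$. Then $n_2\le2n_1$, so monitor $l=\lfloor\log_2n_1\rfloor$ is active in all these frames. Each of the two windows of $3w$ rounds contains exactly $w$ consecutive rounds of this monitor. Hence (F2) fails for every arm, and $T_0$ is critical. Thus \eqref{eq:global} applies to all rounds up to $3N$.

\emph{Step 2: the period of one monitor.} If $N\le1$, the bounds follow by taking $\nu=\mu_1$. Otherwise let $\lambda=\lfloor\log_2N\rfloor-1$. For $0\le l\le\lambda$, let $W_l$ be the set of rounds of the frames in $[2^l,2^{l+2})\cap[N]$. These windows cover $[3N]$.

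Write $S_l(3N)=\{s_1<\dots<s_n\}$. This set has one round in each frame of $W_l$, and $n\ge2$. Since $3N$ is not critical, the vector $m_r=\mu_{i,s_r}$ is flat for some arm $i$. We use it to find a vector $\nu_l$ and a number $H_p$, independent of $l$, such that
\begin{equation}\label{eq:local}
\sum_{t\in W_l}\|\mu_t-\nu_l\|^p\le H_p.
\end{equation}

In case (a), the means are constant within all but at most $M$ frames. For $\nu_l=\mu_{s_{r'}}$, \eqref{eq:global} bounds the left side of \eqref{eq:local} by $3C^p\sum_r|m_r-m_{r'}|^p+3M$. Lemma~\ref{lem:abrupt}, with $r'=r_0$ for $p=1$ and $r'=r_1$ for $p=2$, gives
\[
H_1=\tilO\big(C((M+1)^{1/4}\sqrt T+M)\big),\qquad H_2=O(C^2ML).
\]

In case (b), let $h=\lceil(C/b)^{4/5}T^{-1/5}\rceil$ and $\nu_l=\mu_{s_{r_0}}$. If $h>n/2$, the speed condition bounds the left side of \eqref{eq:local} for $p=1$ by $9bn^2\le18bhT$. Otherwise, apply Lemma~\ref{lem:gradual} with $\beta=3b$. For $t$ in the frame of $s_r$,
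\[
\|\mu_t-\nu_l\|\le\|\mu_t-\mu_{s_{\pi(r)}}\|+\|\mu_{s_{\pi(r)}}-\mu_{s_{r_0}}\|\le3bh+C|m_{\pi(r)}-m_{r_0}|.
\]
In both subcases we may take
\[
H_1=O\big(bhT+CbT+C\sqrt L\,T^{3/4}h^{-1/4}\big)=\tilO\big(C^{4/5}b^{1/5}T^{4/5}+CbT\big).
\]

\emph{Step 3: joining the periods.} For $l<\lambda$, the windows $W_l$ and $W_{l+1}$ share $6\cdot2^l$ rounds. Minkowski's inequality on these rounds gives
\[
\|\nu_l-\nu_{l+1}\|\le2\big(H_p/(6\cdot2^l)\big)^{1/p}.
\]
Summing the geometric series yields $\|\nu_l-\nu_\lambda\|^p=O(H_p/2^l)$. Since $|W_l|\le9\cdot2^l$, it follows that $\sum_{t\in W_l}\|\mu_t-\nu_\lambda\|^p=O(H_p)$. Summing over $l$ gives $D_p=O(H_p\log T)$. In case (b), the choice $\nu=\mu_1$ also gives $D_1\le bT^2$.

Finally, suppose that the environment is $C$-global and condition on the history before a later run. The remaining rewards keep their laws, and \eqref{eq:global} holds on all remaining rounds. The same proof applies, with $t^*$ equal to the number of remaining rounds if no round is critical.\qed

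\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(a) The extension of the first run performs at most $T$ tests. By Lemma~\ref{lem:test}, an alarm occurs with probability $O(1/T)$ and contributes $O(1)$ to the expected regret. To bound the regret of the extension, apply Lemma~\ref{lem:monitor} and Proposition~\ref{prop:tsallis} with $f(i)=\Delta_i$, $B=0$ and $N=\lceil T/3\rceil$. For this purpose the stationary environment is continued to the end of the last frame.

(b), (c) Take $N$ from Lemma~\ref{lem:drift} and let $\nu$ attain $D_1$. Both are deterministic. Let $f(i)=\max_j\nu_j-\nu_i$. Apply Proposition~\ref{prop:tsallis} to the rounds of Tsallis-INF, comparing with a best arm of $\nu$. This gives
\[
\Ex\sum_{n\le N}f(J_n)\le4\sqrt{KN}+1+2D_1.
\]
We also have $\reg(t)\le f(I(t))+2\|\mu_t-\nu\|$. By Lemma~\ref{lem:monitor}, the extension has expected regret $O(\sqrt{KT}+D_1)$ in its first $3N$ rounds. The actual run has $O(1)$ further rounds in expectation, so its expected regret is also $O(\sqrt{KT}+D_1)$.

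Now condition on the history up to the alarm. The remaining environment has at most $M$ changepoints in case (b), and variation at most $bT$ in case (c). Adding Proposition~\ref{prop:meta} and substituting the bounds on $D_1$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:reset}}\label{app:reset}

The proof of Theorem~\ref{thm:main}(a) does not depend on $R$. For parts (b) and (c), the bound on the regret of a run applies conditionally to each of the at most $R+1$ runs.

For the last claim, note that a run raises an alarm while the means have been constant since its start with conditional probability $O(1/T)$. Except with probability $O((M+1)/T)$, this happens in none of the first $M+1$ runs. Each of these runs that raises an alarm then contains both rounds $t$ and $t+1$ of some changepoint $t$. Hence there are at most $M\le R$ alarms, and META is never started. The exceptional event contributes $O(M+1)$. It remains to bound the conditional regret of one run.

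Take $N$ from Lemma~\ref{lem:drift}. We may assume $N\ge1$. Let $\mu_s$, with $s\le3N$, be closest to a vector attaining $D_2$, and put $d_t=\|\mu_t-\mu_s\|$. Then $\sum_{t\le3N}d_t^2\le4D_2$. Let $i^*$ be the best arm of $\mu_s$, and let $f(i)=\mu_{i^*,s}-\mu_{i,s}$, which is at least $\Delta$ for $i\ne i^*$.

Put $e_t=2d_t\one[d_t>\Delta/4]$ and $B=\sum_{t\le3N}e_t\le32D_2/\Delta$. Considering the cases $d_t\le\Delta/4$ and $d_t>\Delta/4$ separately gives
\[
\mu_{i^*,t}-\mu_{i,t}\ge f(i)/2-e_t,\qquad\reg(t)\le2f(I(t))+e_t.
\]
The first inequality yields $\bar R_N\ge\Ex\sum_{n\le N}f(J_n)/2-B$. Proposition~\ref{prop:tsallis}, applied to $f/2$, then gives $\Ex\sum_{n\le N}f(J_n)=O(K\log T/\Delta+B)$. By the second inequality and Lemma~\ref{lem:monitor}, the same bound holds for the regret of the run. Substituting $D_2=O(C^2M\log^2T)$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

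Both $\Pab$ and $\Pgr$ have boundedly many terms, and $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. It therefore suffices to treat each term with its own environment. We use Pinsker's inequality, the bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and the Bernoulli bound
\begin{equation}\label{eq:kl}
d_{\mathrm{KL}}(x,x')\le\tfrac{16}3(x-x')^2\qquad\text{for }x'\in[1/4,3/4].
\end{equation}
Let $\Gamma=\lceil12000A\rceil$ and $w=\lfloor T/\Gamma\rfloor$.

\subsection{Terms without $C$}\label{app:free}

This is the standard block construction \citep[cf.][]{besbes}, adapted to our classes. A block has $h$ rounds and a profile $0\le g_t\le\gamma\le1/4$. We use two types.
\begin{itemize}
\item Type I, with $\kappa=K$: a uniformly random arm has mean $1/2+g_t$, and the others have mean $1/2$.
\item Type II, with $\kappa=2$: for a uniform sign $\sigma$, arm $1$ has mean $1/2+\sigma g_t$, and the others have mean $1/2-\sigma g_t$.
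\end{itemize}
The random choices are independent across blocks. We claim that if $\gamma^2h\le\kappa/48$, then the expected regret in a block, given the past, is at least $\sum_tg_t/4$.

For type I, compare with the block in which all means are $1/2$. By \eqref{eq:kl}, the divergence averaged over the random arm is at most $16\gamma^2h/(3K)\le1/9$. The average total variation is thus at most $1/4$. So in each round the raised arm is drawn with probability at most $1/K+1/4\le3/4$. For type II, the divergence between the two signs is at most $8/9$, so their total variation is at most $2/3$. In each round an arm with gap $2g_t$ is then drawn with probability at least $1/6$. This proves the claim.

One block of type I with $h=T$ and a constant profile gives $\Omega(\sqrt{KT})$ in a stationary environment. If $w<32$, then $T=O(A)$ and this already proves the theorem. From now on assume $w\ge32$. Then $w=\Omega(T/A)$ and $T\ge384000\log T$.

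We place the remaining blocks in the second half of the horizon and freeze the means after the last block. For type II, all means are $1/2$ in the first half, and the environment is $1$-global. For type I, all arms share one mean in the first half, which rises to $1/2$ around round $3T/8$. We choose the rise to be visible at $\lfloor T/2\rfloor$, so that the environment is initially $1$-global.

\emph{Abrupt case.} Let the rise be one jump from $0$ to $1/2$, which is visible because $T\ge384000\log T$. Use $k=\min\{M-1,\lfloor T/2\rfloor\}$ blocks of length $h=\lfloor T/(2k)\rfloor$, with constant profile $\gamma=\min\{1/4,\sqrt{\kappa/(48h)}\}$. There are at most $M$ changepoints, and the regret is $\Omega(\min\{T,\sqrt{\kappa MT}\})$.

\emph{Gradual case.} Let $c_0$ be a large universal constant. If $b\le c_0\sqrt{\kappa\log T}\,T^{-3/2}$, then $(\kappa b)^{1/3}T=O(A\sqrt{KT})$, and the stationary bound suffices. Otherwise, let the rise be linear, with height $\min\{1/2,bT/16\}$ over $\lceil T/16\rceil$ rounds. Windows of about $T/16$ rounds on its two sides show that it is visible. Fill the second half with blocks of length $h=2\lceil(\kappa/b^2)^{1/3}\rceil\le T/2$. Give each a tent profile that starts and ends at zero and has height
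\[
\gamma=\min\{1/4,\ bh/2,\ \sqrt{\kappa/(48h)}\}=\Omega(\min\{1,(\kappa b)^{1/3}\}).
\]
The speed is $b$, and the regret is $\Omega(\min\{T,(\kappa b)^{1/3}T\})$.

\subsection{Hiding a change}

Fix $0<\Delta\le1/20$. A \emph{pattern} is a random sequence $(z_t,u_t)_{t\le w'}$ of fixed length $w'\le w$, with $|z_t|\le1/4$ and $|u_t|\le4\Delta$. We set $(z_0,u_0)=(0,0)$. Given $z$, draw independent variables $y_t\in\{\pm1/4\}$ with means $z_t$. The pattern is \emph{hidden} if the marginal law of $y$ is within total variation $1/8$ of the uniform law.

A realization of the pattern is \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] For any two distinct points $(z,u)$ and $(z',u')$ that it visits, including $(0,0)$, the ratio $|u-u'|/|z-z'|$ lies in $[1/C,C]$.
\item[(G2)] In the abrupt case it moves at most $M$ times. In the gradual case each coordinate moves by at most $b$ per step.
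\item[(G3)] $u_t-z_t\ge2\Delta$ for at least $w/8$ indices $t$.
\end{itemize}

\begin{lem}\label{lem:hide}
Suppose that a hidden pattern is good with probability at least $3/4$. Then every $A$-efficient algorithm has expected regret $\Omega(\Delta w)$ in some $C$-global Bernoulli environment. This environment has at most $M$ changepoints in the abrupt case and speed $b$ in the gradual case.
\end{lem}
\begin{proof}
If $\Delta^2w<1$, then $\Delta w\le\sqrt T$ and the stationary bound applies. Assume $\Delta^2w\ge1$.

Let $P_0$ be the law of the interaction when the means are $\mu^0_1=1/2$ and $\mu^0_i=1/2-\Delta$ for $i\ne1$. By efficiency, some arm $j\ne1$ is drawn at most $A/\Delta^2$ times in expectation. Among $\Gamma$ disjoint windows of length $w'$, choose one, $W$, in which it is drawn at most $A/(\Gamma\Delta^2)$ times in expectation. Let $\mathcal E$ be the event that arm $j$ is drawn at most $n_0=1/(3000\Delta^2)$ times in $W$. Markov's inequality gives $P_0(\mathcal E)\ge3/4$.

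Define a random environment as follows. Before $W$ the means are $\mu^0$. In the $t$-th round of $W$, arm $j$ has mean $\mu^0_j+u_t$, and each other arm $i$ has mean $\mu^0_i+z_t$. After $W$ the means are frozen. Let $P_2$ be the resulting law, and let $P_1$ be the law when arm $j$ keeps the mean $\mu^0_j$ instead.

Under $P_1$, the rewards of the arms $i\ne j$ in $W$ can be generated as Bernoulli variables with parameters $\mu^0_i+y_t$. With uniform $y$, the same procedure generates $P_0$ up to the end of $W$. Hence $|P_1(\mathcal E)-P_0(\mathcal E)|\le1/8$.

Next fix the pattern. Stop the interaction at the end of $W$, or earlier if the learner selects arm $j$ for the $(\lfloor n_0\rfloor+1)$-th time in $W$, before it sees that reward. The stopped history determines $\mathcal E$. By the chain rule and \eqref{eq:kl}, the divergence between its laws under $P_1$ and $P_2$ is at most $86\Delta^2n_0\le1/32$. Hence $|P_2(\mathcal E)-P_1(\mathcal E)|\le1/8$, and so $P_2(\mathcal E)\ge1/2$.

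It follows that $\mathcal E$ has conditional probability at least $1/4$ for some good realization. By (G1) and (G2), its environment belongs to the required class. By (G3), arm $j$ leads every other arm by at least $\Delta$ in at least $w/8$ rounds of $W$. The expected regret is therefore at least $\frac14\Delta(w/8-n_0)\ge\Delta w/64$.
\end{proof}

We use two criteria for a pattern to be hidden. Given $z$, the density of $y$ with respect to the uniform law is $\prod_t(1+16z_ty_t)$. With an independent copy $z'$ of $z$, this gives
\[
1+\chi^2=\Ex\prod_t(1+16z_tz'_t).
\]
\begin{itemize}
\item[(H1)] Suppose that $z$ consists of $k$ consecutive copies of a vector $g$, multiplied by independent uniform signs. Then $1+\chi^2\le\cosh(16|g|^2)^k\le\exp(128k|g|^4)$. The pattern is hidden if $k|g|^4\le1/2500$.
\item[(H2)] Suppose that $z$ consists of a deterministic, possibly empty, vector $g$ followed by independent entries of mean zero. Then $1+\chi^2\le\exp(16|g|^2)$. The pattern is hidden if $|g|^2\le1/400$.
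\end{itemize}

\subsection{Abrupt environments}

\emph{The term $CM^{1/4}\sqrt T$.} Let $k=\lfloor\min\{M,w\}/2\rfloor$ and $h=\lfloor w/(2k)\rfloor$, so that $kh\ge w/4$. Put
\[
\zeta=\min\Big\{\frac{k^{1/4}}{10\sqrt w},\ \frac1{10C}\Big\},\qquad\Delta=\frac{C\zeta}2.
\]
Let $g$ have $h$ entries $\zeta$ followed by $h$ entries $-\zeta$. Build $z$ as in (H1), and set $u=-Cz$. The pattern is hidden because $k|g|^4\le w^2\zeta^4/k\le10^{-4}$. Every realization is good: all ratios equal $C$, there are at most $2k\le M$ moves, and $u_t-z_t\ge2\Delta$ at $kh$ indices. Since $k=\Omega(M/A)$, Lemma~\ref{lem:hide} gives regret $\Omega(A^{-1}\min\{CM^{1/4}\sqrt T,T\})$.

\emph{The term $CM$.} Let $\rho=M/(64T)\le1/64$. If $C^2\rho<1$, then $CM\le8\sqrt{MT}$, and Appendix~\ref{app:free} applies. Otherwise $C\ge8$. Put $\Delta=\min\{C\rho/8,1/20\}$, so that $8\Delta\ge1/C$. For $t\le w$, draw independently
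\[
(z_t,u_t)=\begin{cases}(-\rho/4,\ 2\Delta)&\text{with probability }1/(1+\rho),\\(1/4,\ -2\Delta)&\text{with probability }\rho/(1+\rho).\end{cases}
\]
Since $\Ex z_t=0$, the pattern is hidden by (H2). The three ratios in (G1) are $8\Delta/\rho$, $8\Delta$ and $16\Delta/(1+\rho)$. They lie in $[8\Delta,8\Delta/\rho]\subset[1/C,C]$.

By Markov's inequality, with probability at least $7/8$ the second point occurs at most $8\rho w\le\min\{M,w\}/8$ times. There are then at most $1+M/4\le M$ moves, and (G3) holds. Lemma~\ref{lem:hide} gives regret $\Omega(A^{-1}\min\{CM,T\})$. This proves part (a).

\subsection{Gradual environments}

\emph{The term $C^{4/5}b^{1/5}T^{4/5}$.} Let $h^*=(C/b)^{4/5}w^{-1/5}$, so that $bh^*w=C^{4/5}b^{1/5}w^{4/5}$. If $h^*<1$, this quantity is at most $b^{1/3}T$, and Appendix~\ref{app:free} applies. Otherwise let $h=\lfloor\min\{h^*,w/4\}\rfloor$ and $k=\lfloor w/(4h)\rfloor$, so that $kh\ge w/8$. Put
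\[
\zeta=\frac{\min\{bh,1\}}{10C},\qquad\Delta=\frac{C\zeta}4.
\]
Let $g\in\mathbb R^{4h}$ move in steps of size $\zeta/h$ from $0$ up to $\zeta$, down to $-\zeta$, and back to $0$. Build $z$ as in (H1), and set $u=-Cz$.

Since $h\le h^*$, we have $bh/C\le(wh)^{-1/4}$. Hence $k|g|^4\le4wh\zeta^4\le1/2500$, and the pattern is hidden. All ratios equal $C$, and all steps are at most $C\zeta/h\le b$. Each signed copy of $g$ has at least $h$ entries that are at most $-\zeta/2$, which gives (G3). Lemma~\ref{lem:hide} yields regret
\[
\Omega\big(\min\{C^{4/5}b^{1/5}w^{4/5},\ bw^2,\ w\}\big).
\]

\emph{The term $CbT$.} If $C<8$, then $CbT\le8b^{1/3}T$, and Appendix~\ref{app:free} applies. Otherwise let $C'=\min\{C,w/4\}\ge8$ and $r=\lceil C'\rceil\le2C'\le w/2$. Put
\[
\zeta=\min\Big\{\frac b2,\ \frac1{10C'}\Big\},\qquad\Delta=\frac{C'\zeta}4.
\]
For $t\le r$, use the ramp $(z_t,u_t)=(t/r)(-\zeta,C'\zeta)$. For $r<t\le w$, choose $(z_t,u_t)$ independently and uniformly from the two points
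\[
(-\zeta,\ C'\zeta)\qquad\text{and}\qquad\big(\zeta,\ C'\zeta(1-\tfrac1{2r})\big).
\]
The ramp has $\sum_{t\le r}z_t^2\le r\zeta^2\le1/(50C')\le1/400$, so the pattern is hidden by (H2).

Two points of the ramp, including its endpoints, have ratio $C'$. The only other point differs from each of them by an amount in $[\zeta,2\zeta]$ in the first coordinate and in $[\zeta/4,C'\zeta]$ in the second. These ratios lie in $[1/8,C']$, so (G1) holds. All steps are at most $2\zeta\le b$. For $t>r$ we have $u_t-z_t\ge(C'-3/2)\zeta\ge2\Delta$, so (G3) holds. Lemma~\ref{lem:hide} yields regret $\Omega(\min\{Cbw,\ bw^2,\ w\})$.

Since $w=\Omega(T/A)$, these two bounds and Appendix~\ref{app:free} prove part (b). The stationary environments, the type II environments, and all environments supplied by Lemma~\ref{lem:hide} are $C$-global. This proves the last statement of the theorem.\qed

\end{document}
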